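# A Short Proof of Logarithmic Regret for Online KL-Regularized Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

KL regularization makes online learning easier: Zhao et al. (2025) showed that optimistic Gibbs policies achieve logarithmic regret in contextual bandits and Markov decision processes (MDPs), with no coverage condition. Their proof differentiates the suboptimality along a path of reward functions, and reaches MDPs through a further policy decomposition and two backward recursions. We replace these steps by one elementary inequality, applied once per episode to the law of the whole trajectory. No property of the optimal policy is used. For the same bandit algorithm we recover the bound $\mathcal O(\eta\log(N_{\mathcal R}T/\delta)\cdot d_{\mathcal R})$, where $\eta$ is the regularization parameter, $T$ is the number of rounds, $\delta$ is the failure probability, and $N_{\mathcal R},d_{\mathcal R}$ are the size and eluder dimension of the reward class. For MDPs, the shorter proof also lowers the horizon factor from $H^2$ to $H$.

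## 1 Introduction

This paper concerns contextual bandits and MDPs in which the learner pays a KL penalty for leaving a reference policy. Such objectives are standard in reinforcement learning from human feedback (RLHF), where the penalty keeps a fine-tuned language model near its starting point (Ouyang et al., 2022).

Early online guarantees for this objective had the same rates as those for unregularized problems (Xiong et al., 2024; Xie et al., 2024). Zhao et al. (2025) discovered that the loss of an optimistic Gibbs policy is at most *quadratic* in its own on-policy estimation error, which gives logarithmic regret. Their proof follows the Gibbs policy as the reward moves from the truth to the estimate. In an MDP, it repeats this at every stage and then converts errors relative to $Q^*$ into Bellman residuals. This costs an extra factor of the horizon, which they leave for future work. We therefore ask:

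> *Can the quadratic bound be read directly from the objective, without studying the optimal policy or its value function?*

It can. Our contributions are the following.

- For contextual bandits, we reprove the main theorem of Zhao et al. (2025). The quadratic bound comes from substituting the learner's policy into the objective and using
$$\log u\le u-1\quad(u>0),\qquad e^{-y}\le 1-y+y^2/2\quad(y\ge0).\tag{1}$$
- For MDPs, the same substitution telescopes, and the same inequality finishes the argument. We need no reduction to bandits and no induction over stages, and the bound improves by a factor $H$.
- The proofs are complete and have explicit constants. They include the martingale step from expected to observed bonuses, which the original argument omits. The only outside results are Ville's inequality and Hoeffding's lemma.

## 2 Related Work

**Table 1.** How the online analyses obtain a quadratic bound on the suboptimality.

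| Analysis | Bandits | Additional steps for MDPs |
|---|---|---|
| Zhao et al. (2025) | Softmax gradients, mean value theorem, monotonicity via a third-moment inequality | $H$ hybrid policies, induction for $\widehat Q\ge Q^*$, recursion for $\widehat Q-Q^*$ |
| Hong et al. (2026) | Integral form of a Bregman divergence, monotonicity along the path | Conversion of squared $Q$-gaps into squared Bellman residuals |
| This paper | The two inequalities (1) | One telescoping sum |

**KL-regularized learning.** The algorithms, the target theorems, and the idea of combining optimism with a quadratic bound are due to Zhao et al. (2025). Hong et al. (2026) extend their results to misspecified models, and Ji et al. (2026) give nearly matching upper and lower bounds for multi-armed bandits. One-step quadratic bounds under optimism also appear in Hong et al. (2026, Lemma B.2) and Pedramfar and Ravanbakhsh (2026, Lemma 4). Liu (2026a, Lemma A.4) writes the KL divergence between two Gibbs policies as a log-moment generating function, and bounds it by a variance when the error has small oscillation.

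The closest multi-step result is the path-space pessimism lemma of Liu (2026b), for offline discounted MDPs. It also bounds the loss by a single squared sum of residuals, through the function $y-1+e^{-y}$. Its expectation is under the optimal policy, and its proof combines a path-KL formula for the suboptimality with the Donsker–Varadhan inequality. Our Lemma 5.3 is an optimistic counterpart, with the expectation under the learner's policy, as online learning requires.

**Exponential weights and value differences.** Our tools are classical. Lemma 4.3 is the second-order estimate for exponential weights with nonnegative losses, familiar from analyses of Hedge and Exp3 (Auer et al., 2002; Bubeck and Cesa-Bianchi, 2012). Identity (5) is a regularized value-difference identity, with relatives in Nachum et al. (2017), Cai et al. (2020) and Xie et al. (2024). The least-squares argument follows Russo and Van Roy (2013), and Lemma 4.5 uses a standard multiplicative Chernoff argument. What we add is the observation that the summed Bellman residual of an optimistic estimate is a nonnegative loss on trajectories, so that one exponential-weights estimate replaces the whole decomposition.

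**Notation.** We write $[n]=\{1,\dots,n\}$ and $N_{\mathcal F}=|\mathcal F|$. The letter $z$ denotes a context–action or state–action pair. For $\mathcal D=(z_1,\dots,z_n)$, let $\|g\|_{\mathcal D}^2=\sum_{i\le n}g(z_i)^2$. Ratios of policies are densities, and $\mathbb E^\pi$ is the expectation over a fresh round or episode played with the fixed policy $\pi$. Throughout, $\eta,\lambda>0$, $\delta\in(0,1)$ and $T\ge2$.

## 3 Background

### 3.1 KL-Regularized Contextual Bandits

In round $t$, the learner picks a policy $\pi_t$, receives a fresh context $x_t\sim d_0$, and draws $a_t\sim\pi_t(\cdot|x_t)$. It observes $r_t=R^*(z_t)+\epsilon_t$, where $z_t=(x_t,a_t)$. The noise is conditionally 1-sub-Gaussian: $\mathbb E[e^{u\epsilon_t}\mid\text{past},z_t]\le e^{u^2/2}$ for all real $u$. The objective and the regret are
$$J(\pi)=\mathbb E^\pi\Big[R^*(x,a)-\frac1\eta\log\frac{\pi(a|x)}{\pi_{\rm ref}(a|x)}\Big],\qquad \mathrm{Regret}(T)=\sum_{t=1}^T\big(J(\pi^*)-J(\pi_t)\big),$$
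where $\pi^*$ maximizes $J$. Policies with infinite KL penalty have $J=-\infty$, and we exclude them.

**Assumption 3.1 (Realizability).** $R^*$ lies in a known finite class $\mathcal R$ of $[0,1]$-valued functions.

**Definition 3.2 (Uncertainty, eluder dimension and bonus; Zhao et al., 2025).** For a function class $\mathcal F$, with $\mathcal D_{t-1}=(z_1,\dots,z_{t-1})$, let
$$U_{\mathcal F}(z;\mathcal D)=\sup_{f,f'\in\mathcal F}\frac{|f(z)-f'(z)|}{\sqrt{\lambda+\|f-f'\|_{\mathcal D}^2}},\qquad d(\mathcal F,\lambda,T)=\sup_{z_{1:T}}\sum_{t=1}^T\min\{1,U_{\mathcal F}(z_t;\mathcal D_{t-1})^2\}.$$
The *bonus* of an estimate $\widehat f\in\mathcal F$, for data $\mathcal D$ and radius $\beta$, is
$$b(z)=\min\{1,\beta\,U_{\mathcal C}(z;\mathcal D)\},\qquad \mathcal C=\{f\in\mathcal F:\lambda+\|f-\widehat f\|_{\mathcal D}^2\le\beta^2\}.\tag{2}$$

### 3.2 KL-Regularized Reinforcement Learning

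An episode starts at $s_1\sim d_0$ and has $H$ stages, with bounded reward functions $r_h$ and transition kernels $\mathbb P_h$. Regret is defined as above, for the objective
$$J(\pi)=\mathbb E^\pi\sum_{h=1}^H\Big[r_h(s_h,a_h)-\frac1\eta\log\frac{\pi_h(a_h|s_h)}{\pi_{{\rm ref},h}(a_h|s_h)}\Big].$$
Write $\mathbb P_hV(z)=\mathbb E_{s'\sim\mathbb P_h(\cdot|z)}V(s')$. The soft value of a function $Q$ and the Bellman backup of a function $V$ are
$$\mathsf V_h[Q](s)=\frac1\eta\log\mathbb E_{a\sim\pi_{{\rm ref},h}(\cdot|s)}e^{\eta Q(s,a)},\qquad \mathcal T_hV=r_h+\mathbb P_hV.$$

**Function approximation.** The learner has finite classes $\mathcal F_h$ of $[0,1]$-valued functions. Algorithm 2 below produces bonuses $b_h^t$ and value estimates $\widehat V_h^t$.

**Assumption 3.3 (Bonus class and Bellman completeness).** There are fixed finite classes $\mathcal B_h$ of $[0,1]$-valued functions such that, for all $t$ and $h$, we have $b_h^t\in\mathcal B_h$ and $\mathcal T_h\widehat V_{h+1}^t\in\mathcal F_h$.

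**Remark 3.4.** Zhao et al. (2025) use both conditions. They state completeness for members of $\mathcal F_{h+1}$, treat their estimated $Q$-functions as members, and invoke exactly the inclusion above in their proof. This reading is necessary: Appendix C shows that regret can be linear if completeness does not cover the estimates with their bonuses. We do not need their additional assumption $Q_h^*\in\mathcal F_h$.

## 4 KL-Regularized Contextual Bandits

### 4.1 The Algorithm and Result

> **Algorithm 1: KL-UCB (Zhao et al., 2025).** For $t=1,\dots,T$:
>
> 1. Choose $\widehat R_t\in\arg\min_{R\in\mathcal R}\sum_{i<t}(R(z_i)-r_i)^2$.
> 2. Let $b_t$ be its bonus (2), for class $\mathcal R$, data $\mathcal D_{t-1}$ and radius $\beta$.
> 3. Play $\pi_t\propto\pi_{\rm ref}\exp(\eta(\widehat R_t+b_t))$.

We index each estimate by the round in which it is used.

**Theorem 4.1.** *Suppose Assumption 3.1 holds and $\beta^2\ge\lambda+8\log(2N_{\mathcal R}/\delta)$. With probability at least $1-\delta$, Algorithm 1 has*
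$$\mathrm{Regret}(T)\le5\eta\beta^2\,d(\mathcal R,\lambda,T).$$
*In particular, for $\beta^2=16\log(N_{\mathcal R}T/\delta)$ and $\lambda\le\beta^2/2$,*
$$\mathrm{Regret}(T)\le80\,\eta\log(N_{\mathcal R}T/\delta)\cdot d(\mathcal R,\lambda,T).$$

**Remark 4.2.** The second bound is the main theorem of Zhao et al. (2025), with the parameters used in their proof. Their statement prints $16\log(N_{\mathcal R}T/\delta)$ as the value of $\beta$, whereas their proof uses it as $\beta^2$ and takes $\lambda\le\beta^2/2$.

### 4.2 Proof of Theorem 4.1

**Review of Analysis in Previous Work.** Zhao et al. (2025) express the suboptimality through two partition functions and apply the mean value theorem. This gives a squared error under an intermediate Gibbs policy that the learner never plays. A second differentiation and a moment inequality are then needed to return to $\pi_t$.

**Our Analysis.** We measure everything relative to $\pi_t$ from the start.

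**Part I: A Change of Measure.**

**Lemma 4.3.** *Let $P'\ll P$ be probability measures, let $L=dP'/dP$, and let $S\ge0$ be bounded. Then*
$$\mathbb E_P[S]-\mathbb E_{P'}\big[S+\eta^{-1}\log L\big]\le\frac\eta2\,\mathbb E_P[S^2].$$

*Proof.* We have
$$-\mathbb E_{P'}[\eta S+\log L]=\mathbb E_{P'}\log\frac{e^{-\eta S}}L\le\mathbb E_{P'}\frac{e^{-\eta S}}L-1\le\mathbb E_Pe^{-\eta S}-1\le\mathbb E_P\Big[-\eta S+\frac{\eta^2S^2}2\Big].$$
The first and last inequalities are (1). The middle one holds because $\mathbb E_{P'}[g/L]=\mathbb E_P[g\mathbf 1_{L>0}]$ for $g\ge0$. Divide by $\eta$ and rearrange. ∎

**Part II: Single-Round Regret.** Let $\Delta(x,a)\ge0$ be bounded. Let $\pi=\pi_{\rm ref}\,e^{\eta(R^*+\Delta-V)}$, where $V(x)$ normalizes $\pi(\cdot|x)$. Eliminating $\pi_{\rm ref}$ from the objective gives, for every policy $\pi'$,
$$J(\pi')=\mathbb E_{x\sim d_0}V(x)-\mathbb E^{\pi'}\big[\Delta+\eta^{-1}\log(\pi'/\pi)\big].\tag{3}$$
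In particular, $J(\pi)=\mathbb E_{x\sim d_0}V(x)-\mathbb E^\pi[\Delta]$. Subtract, and apply Lemma 4.3 to the laws of $(x,a)$ under $\pi$ and $\pi'$:
$$J(\pi')-J(\pi)\le\frac\eta2\,\mathbb E^\pi[\Delta^2].\tag{4}$$
The regularizer plays no further role in the proof.

**Part III: The Bonuses.** We need two routine facts, both proved in Appendix A. In each, $\mathcal F$ is a finite class of $[0,1]$-valued functions and $\delta'\in(0,1)$.

**Lemma 4.4 (Optimism).** *Let $y_i=f^*(z_i)+\epsilon_i$ with $f^*\in\mathcal F$, where $\epsilon_i$ is 1-sub-Gaussian given the past and $z_i$. Let $\beta^2\ge\lambda+8\log(N_{\mathcal F}/\delta')$. With probability at least $1-\delta'$, for every $n\ge0$, every least-squares fit $\widehat f\in\mathcal F$ to the first $n$ samples and its bonus $b$ satisfy*
$$0\le\widehat f+b-f^*\le2b\quad\text{everywhere}.$$

**Lemma 4.5 (Sum of squared bonuses).** *Let $(z_t)$ be adapted to a filtration $(\mathcal H_t)$. Let $b_t$ be an $\mathcal H_{t-1}$-measurable bonus (2) for data $\mathcal D_{t-1}$, with $\beta^2\ge\max\{1,8\log(1/\delta')\}$. With probability at least $1-\delta'$,*
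$$\sum_{t=1}^T\mathbb E\big[b_t(z_t)^2\mid\mathcal H_{t-1}\big]\le\frac52\beta^2d(\mathcal F,\lambda,T).$$

**Part IV: Regret Bound.** Apply both lemmas with $\mathcal F=\mathcal R$ and $\delta'=\delta/2$, taking $\mathcal H_t$ to be the history through round $t$. With probability at least $1-\delta$, both conclusions hold. Then $\Delta_t=\widehat R_t+b_t-R^*$ satisfies $0\le\Delta_t\le2b_t$ for all $t$, and (4) gives
$$\mathrm{Regret}(T)\le\frac\eta2\sum_{t=1}^T\mathbb E^{\pi_t}[\Delta_t^2]\le2\eta\sum_{t=1}^T\mathbb E\big[b_t(z_t)^2\mid\mathcal H_{t-1}\big]\le5\eta\beta^2d(\mathcal R,\lambda,T).$$
The particular choice of $\beta$ and $\lambda$ is admissible because $T\ge2$. ∎

## 5 KL-Regularized RL

### 5.1 The Algorithm and Result

Write $z_h^i=(s_h^i,a_h^i)$ for the pair visited at stage $h$ of episode $i$.

> **Algorithm 2: KL-LSVI-UCB (Zhao et al., 2025).** In episode $t$, set $\widehat V_{H+1}^t=0$. For $h=H,\dots,1$:
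>
> 1. Choose $\widehat f_h^t\in\arg\min_{f\in\mathcal F_h}\sum_{i<t}\big(f(z_h^i)-r_h(z_h^i)-\widehat V_{h+1}^t(s_{h+1}^i)\big)^2$.
> 2. Let $b_h^t$ be its bonus (2), for class $\mathcal F_h$, data $(z_h^i)_{i<t}$ and radius $\beta_h$.
> 3. Set $\widehat Q_h^t=\widehat f_h^t+b_h^t$ and $\widehat V_h^t=\mathsf V_h[\widehat Q_h^t]$.
>
> Then play the episode with $\pi_h^t\propto\pi_{{\rm ref},h}\exp(\eta\widehat Q_h^t)$.

Let $N_h=N_{\mathcal F_h}N_{\mathcal F_{h+1}}N_{\mathcal B_{h+1}}$ for $h<H$, and $N_H=N_{\mathcal F_H}$. Put $N_{\mathcal F\oplus\mathcal B}=\max_hN_h$ and $d(\mathcal F,\lambda,T)=\sum_hd(\mathcal F_h,\lambda,T)$.

**Theorem 5.1.** *Suppose Assumption 3.3 holds and $\beta_h^2\ge\lambda+8\log(2HN_h/\delta)$ for each $h$. With probability at least $1-\delta$, Algorithm 2 has*
$$\mathrm{Regret}(T)\le5\eta H\sum_{h=1}^H\beta_h^2\,d(\mathcal F_h,\lambda,T).$$
*In particular, for $\beta_h^2=16\log(4N_hTH/\delta)$ and $\lambda\le\min_h\beta_h^2/2$,*
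$$\mathrm{Regret}(T)\le80\,\eta H\,d(\mathcal F,\lambda,T)\cdot\log(4N_{\mathcal F\oplus\mathcal B}TH/\delta).$$

**Remark 5.2.** With these parameters and the same $d(\mathcal F,\lambda,T)$, the bound of Zhao et al. (2025) has $H^2$ in place of $H$.

### 5.2 Proof of Theorem 5.1

**Review of the Policy Decomposition.** Zhao et al. (2025) change $\pi^*$ into $\pi^t$ one stage at a time. Each change costs a squared error $(\widehat Q_h-Q_h^*)^2$, which they bound by a squared sum of later Bellman residuals. A residual is thus counted in up to $H$ such sums.

**Our Analysis.** Identity (3) extends to trajectories, so a single sum suffices.

**Lemma 5.3.** *Let $Q_1,\dots,Q_H$ be bounded. Set $V_h=\mathsf V_h[Q_h]$, $V_{H+1}=0$ and $\pi_h=\pi_{{\rm ref},h}\,e^{\eta(Q_h-V_h)}$. If every residual $\Delta_h=Q_h-\mathcal T_hV_{h+1}$ is nonnegative, then every policy $\pi'$ satisfies*
$$J(\pi')-J(\pi)\le\frac\eta2\,\mathbb E^\pi\Big[\Big(\sum_{h=1}^H\Delta_h(s_h,a_h)\Big)^2\Big].$$

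*Proof.* By the definitions of $\pi_h$ and $\Delta_h$,
$$r_h-\frac1\eta\log\frac{\pi_h'}{\pi_{{\rm ref},h}}=(V_h-\mathbb P_hV_{h+1})-\Delta_h-\frac1\eta\log\frac{\pi_h'}{\pi_h}.$$
Evaluate at $(s_h,a_h)$, sum over $h$, and take $\mathbb E^{\pi'}$. The terms in parentheses telescope, since $\mathbb E^{\pi'}[\mathbb P_hV_{h+1}(s_h,a_h)]=\mathbb E^{\pi'}[V_{h+1}(s_{h+1})]$. With $S=\sum_h\Delta_h(s_h,a_h)$ and $L=\prod_h\pi_h'(a_h|s_h)/\pi_h(a_h|s_h)$, we obtain
$$J(\pi')=\mathbb E_{s_1\sim d_0}V_1(s_1)-\mathbb E^{\pi'}\big[S+\eta^{-1}\log L\big].\tag{5}$$
In particular, $J(\pi)=\mathbb E_{s_1\sim d_0}V_1(s_1)-\mathbb E^\pi[S]$. The two policies face the same initial distribution and transitions, so $L$ is the density of the trajectory law of $\pi'$ with respect to that of $\pi$. Subtract and apply Lemma 4.3. ∎

*Proof of Theorem 5.1.* Let $\mathcal V_h=\{\mathsf V_h[f+b]:f\in\mathcal F_h,\ b\in\mathcal B_h\}$ and $\mathcal V_{H+1}=\{0\}$. These are fixed classes of $[0,2]$-valued functions.

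Fix $h$ and $V\in\mathcal V_{h+1}$ with $\mathcal T_hV\in\mathcal F_h$. Given the past and $z_h^i$, the label $r_h(z_h^i)+V(s_{h+1}^i)$ has mean $\mathcal T_hV(z_h^i)$ and lies in an interval of length 2. Its noise is therefore 1-sub-Gaussian by Lemma B.2. Apply Lemma 4.4 with $f^*=\mathcal T_hV$ and $\delta'=\delta/(2H|\mathcal V_{h+1}|)$, and take a union bound over all such pairs $(h,V)$.

By Assumption 3.3, each $(h,\widehat V_{h+1}^t)$ is one of these pairs. Hence, with probability at least $1-\delta/2$,
$$0\le\widehat Q_h^t-\mathcal T_h\widehat V_{h+1}^t\le2b_h^t\qquad\text{for all }t,h.\tag{6}$$
On this event, Lemma 5.3 and the Cauchy–Schwarz inequality give
$$\mathrm{Regret}(T)\le2\eta H\sum_{h=1}^H\sum_{t=1}^T\mathbb E\big[b_h^t(z_h^t)^2\mid\mathcal H_{t-1}\big],$$
where $\mathcal H_t$ is the history through episode $t$. Applying Lemma 4.5 at each stage with $\delta'=\delta/(2H)$ completes the proof. ∎

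**Remark 5.4.** The proof also covers the clipped update $\widehat Q_h^t=\min\{1,\widehat f_h^t+b_h^t\}$, with $f+b$ clipped in the definition of $\mathcal V_h$. Clipping preserves (6) because $\mathcal T_h\widehat V_{h+1}^t\le1$.

## 6 Conclusion

When the KL-regularized objective is written relative to the learner's own Gibbs policy, it equals a constant minus an expected estimation error minus a KL divergence. Optimism makes the error nonnegative, and the exponential-weights estimate then bounds any possible improvement by the error's second moment. This proves the logarithmic regret bounds of Zhao et al. (2025) for both bandits and MDPs, and saves a factor $H$ in the latter. We do not know whether another algorithm can remove the remaining factor $H$.

## A Proof of Technical Lemmas

*Proof of Lemma 4.4.* Put $\ell=\log(N_{\mathcal F}/\delta')$. For $g\in\mathcal F-f^*$, the variables $Y_i=g(z_i)\epsilon_i/2-g(z_i)^2/8$ satisfy $\mathbb E[e^{Y_i}\mid\text{past}]\le1$. By Lemma B.1 and a union bound, with probability at least $1-\delta'$,
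$$2\sum_{i\le n}g(z_i)\epsilon_i\le\tfrac12\|g\|_{\mathcal D_n}^2+4\ell\qquad\text{for all }n\text{ and all }g\in\mathcal F-f^*.$$
Take $g=\widehat f-f^*$. The squared loss of $\widehat f$ is at most that of $f^*$, which means $\|g\|_{\mathcal D_n}^2\le2\sum_{i\le n}g(z_i)\epsilon_i$. Hence $\lambda+\|g\|_{\mathcal D_n}^2\le\lambda+8\ell\le\beta^2$. Both $f^*$ and $\widehat f$ therefore lie in the set $\mathcal C$ of (2), and
$$|g(z)|\le U_{\mathcal C}(z;\mathcal D_n)\sqrt{\lambda+\|g\|_{\mathcal D_n}^2}\le\beta\,U_{\mathcal C}(z;\mathcal D_n).$$
Since also $|g|\le1$, we get $|g|\le b$, which is the claim. ∎

*Proof of Lemma 4.5.* Write $d=d(\mathcal F,\lambda,T)$, $X_t=b_t(z_t)^2\in[0,1]$ and $\mu_t=\mathbb E[X_t\mid\mathcal H_{t-1}]$. Since $\beta\ge1$ and $U_{\mathcal C}\le U_{\mathcal F}$, we always have $\sum_tX_t\le\beta^2d$. By (1), $\mathbb E[e^{-X_t}\mid\mathcal H_{t-1}]\le1-\mu_t/2\le e^{-\mu_t/2}$. Lemma B.1 with $Y_t=\mu_t/2-X_t$ gives, with probability at least $1-\delta'$,
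$$\sum_t\mu_t\le2\beta^2d+2\log(1/\delta')\le2\beta^2d+\beta^2/4.$$
This proves the claim when $d\ge1/2$.

If $d<1/2$, the claim holds deterministically. Fix $z$ and $f,f'\in\mathcal F$, and let $w=|f(z)-f'(z)|$. The constant sequence $z,\dots,z$ in Definition 3.2 gives $d\ge Tw^2/(\lambda+Tw^2)$, so $w^2/\lambda\le d/(T(1-d))\le2d/T$. Thus $U_{\mathcal F}(z;\mathcal D)^2\le2d/T$ for all $z$ and $\mathcal D$, and $\sum_t\mu_t\le2\beta^2d$. ∎

## B Auxiliary Lemmas

**Lemma B.1 (Ville, 1939).** *Let $(Y_i)$ be adapted to $(\mathcal H_i)$, with $\mathbb E[e^{Y_i}\mid\mathcal H_{i-1}]\le1$. With probability at least $1-\delta$, we have $\sum_{i\le n}Y_i\le\log(1/\delta)$ for all $n$.*

**Lemma B.2 (Hoeffding, 1963).** *If $X$ lies in an interval of length $c$, then $\mathbb Ee^{u(X-\mathbb EX)}\le e^{u^2c^2/8}$ for all real $u$.*

## C Completeness Must Cover the Bonuses

This example supports Remark 3.4 and is not used in the proofs above.

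Take $H=2$, $\lambda=1$, $\delta=1/4$, $\eta=10\log(4T)$, uniform reference policies, and a common radius with $100\le\beta^2=\Theta(\log T)$. The single initial state has three actions, with rewards $r_1=(0,0.6,0.7)$. Action 1 leads to a state $u$, the other actions lead to a different state, and $r_2=0$. Let
$$\mathcal F_2=\{0,\ 0.1\cdot\mathbf 1_{s=u}\},\qquad\mathcal F_1=\{r_1,f,g\},\qquad f=(0.1,0.6,0.7),\quad g=(0.5,0.6,0.2).$$
These classes contain $Q^*$ and are closed under backups of their own members. Each bonus is determined by the estimate and the visit counts, so the bonus classes have size polynomial in $T$. Each pair of functions contributes $\mathcal O(\log T)$ to the eluder dimension. The regret bound of Theorem 5.1, with either $H$ or $H^2$, would thus be polylogarithmic in $T$.

Let $n_0\le6.25\beta^2$ be the least integer with $1+0.16n_0>\beta^2$. Suppose action 1 has been played $n\le n_0$ times and action 3 never. For $n\ge1$, the regression label of action 1 is $\widehat V_2(u)=\min\{1,\beta/\sqrt{100+n}\}>0.3$, so the first-stage fit is $g$. For $n=0$, break the tie in favor of $g$. Let $\mathcal C$ and $b$ be the first-stage confidence set and bonus.

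- If $n<n_0$, then $f\in\mathcal C$, so $b(1)\ge0.4$. Also $b(2)=0$ and $b(1)\ge0.8\,b(3)$. Hence action 1 maximizes $\widehat Q_1$ by a margin of at least $0.1$.
- If $n=n_0$, then $\mathcal C=\{g\}$ and $b=0$. Hence action 2 maximizes $\widehat Q_1$ by a margin of $0.1$.

In each case, the maximizer is played except with probability at most $2e^{-\eta/10}=1/(2T)$. So with probability at least $1/2$, the learner plays action 1 for $n_0$ episodes and action 2 in all later ones. In those later episodes $J(\pi^t)\le0.6+1/T$, while $J(\pi^*)\ge0.7-\eta^{-1}\log3$. The regret is therefore $\Omega(T)$.
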